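\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short and Tight Analysis of Adaptive Implicit Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online convex optimization, the AdaImplicit algorithm of Campolongo and Orabona adapts both to the temporal variability of the losses and to the norms of their subgradients. However, its known analysis is indirect: each change in the inverse learning rate is estimated in two ways, and an auxiliary lemma solves the resulting nonlinear recurrence. We show that one application of the Cauchy--Schwarz inequality to the update rule replaces both estimates and the lemma. This gives a short, self-contained proof of the full guarantee, for the same algorithm and under the same assumptions. Moreover, the constant in the subgradient bound improves from $2\sqrt3$ to $2\sqrt2$. Finally, we give an example showing that neither constant in the resulting bound can be reduced.
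\end{abstract}

\section{Introduction}

\emph{Online learning} studies decisions that must be taken one at a time, before their cost is known. On each round $t=1,\dots,T$, a learner commits to a point $\bx_t$ in a convex set $V$, observes a convex loss $\ell_t$, and is charged $\ell_t(\bx_t)$. The losses may be chosen by an adversary, so performance is measured against a fixed $\bu\in V$ by the regret
\[
R_T(\bu)\triangleq\sum_{t=1}^T\bigl(\ell_t(\bx_t)-\ell_t(\bu)\bigr)~.
\]
Most algorithms see $\ell_t$ only through a subgradient $\bg_t$ at $\bx_t$, while \emph{implicit} algorithms use the entire function. \citet{CO20} showed that this pays off when the losses have small \emph{temporal variability}
\[
V_T\triangleq\sum_{t=2}^T\max_{\bx\in V}\ \bigl(\ell_t(\bx)-\ell_{t-1}(\bx)\bigr)~.
\]
Their main result \citep[Theorem~6.2]{CO20} is that, when the Bregman divergence has maximum $D^2$ on $V$, the AdaImplicit algorithm satisfies
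\begin{equation}\label{eq:original}
R_T(\bu)\le\min\left\{2\bigl(\ell_1(\bx_1)-\ell_T(\bx_{T+1})+V_T\bigr),\ 2D\sqrt{3\sum_{t=1}^T\|\bg_t\|_\star^2}\right\}~.
\end{equation}

Our first contribution (Section~\ref{sec:main}) is a simpler proof of \eqref{eq:original}, which also replaces the $3$ by a $2$. The delicate part of the theorem is to control the inverse learning rate $\lambda_t$, which starts at zero and is fixed before $\ell_t$ is seen. We observe that the update rule bounds $\lambda_{t+1}$ by the inner product of $(\lambda_t,\sqrt2\|\bg_t\|_\star/D)$ with a unit vector of $\R^2$. Hence, $\lambda_t^2$ grows by at most $2\|\bg_t\|_\star^2/D^2$ on round $t$. Our second contribution (Theorem~\ref{thm:lower}) is an example on which both terms of the new bound are asymptotically attained. The proof of the upper bound does not depend on it.

\section{Related Work}

\textbf{Implicit Updates.}
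The proximal step of \citet{Moreau65} entered online learning through \citet{KW97}, and \citet{KB10} proved regret bounds for it. The basic tool for its Bregman version is the three-point inequality of \citet{CT93}, which we reprove below. Temporal variability is due to \citet{BGZ15}, and its link with implicit updates to \citet{CO20}. The same authors later carried their argument over to dynamic regret \citep{CO21}, with a bound that reduces to \eqref{eq:original} for a fixed competitor. \citet{ChenO23} obtain a guarantee of a similar form for a different algorithm, based on Follow-the-Regularized-Leader, which takes a bound on the subgradients as input.

\textbf{Adaptivity.}
The learning rate of AdaImplicit descends from AdaHedge \citep{dRvEGK14} through AdaFTRL \citep{OP18}. Two ideas that we use are already in \citet{dRvEGK14}: bounding the regret by twice a cumulative gap, and following the growth of the square of this gap. The analyses of AdaFTRL in \citep{OP18}, of AdaHedge in \citep{Orabona19}, and of AdaImplicit in \citep{CO20} control that growth through a recurrence of the form
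\begin{equation}\label{eq:recurrence}
\lambda_{t+1}\le\lambda_t+\min\left\{b\|\bg_t\|_\star,\ \frac{c\|\bg_t\|_\star^2}{2\lambda_t}\right\}~.
\end{equation}
To our knowledge, this is the simplest existing route to \eqref{eq:original}. Our reduction of the regret to $\lambda_{T+1}$ and our treatment of $V_T$ are condensed from \citep{CO20}. The new part is the Cauchy--Schwarz step, which removes the need to derive and solve \eqref{eq:recurrence}.

\section{Definitions}
\label{sec:def}

We work in the setting of \citep{CO20}. Fix a norm $\|\cdot\|$ on $\R^d$, with dual $\|\cdot\|_\star$, and a non-empty closed convex set $V\subset\R^d$. The losses $\ell_t:\R^d\to\R$ are convex, and $\partial\ell_t(\bx)$ is the set of vectors $\bg$ with $\ell_t(\bx)-\ell_t(\by)\le\langle\bg,\bx-\by\rangle$ for all $\by$. The regularizer $\psi$ is differentiable on an open set containing $V$, and its \emph{Bregman divergence} is $B_\psi(\bx,\by)\triangleq\psi(\bx)-\psi(\by)-\langle\nabla\psi(\by),\bx-\by\rangle$. We take $\psi$ to be $1$-strongly convex on $V$ and $D^2\triangleq\max_{\bx,\by\in V}B_\psi(\bx,\by)$ to be finite, so that
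\begin{equation}\label{eq:sandwich}
\tfrac12\|\bx-\by\|^2\le B_\psi(\bx,\by)\le D^2,\quad\forall\bx,\by\in V~.
\end{equation}
In particular, $V$ is compact. We suppose $D>0$, since otherwise $V$ is a single point and the regret is zero.

\section{Implicit Updates with an Adaptive Learning Rate}

In this section, we recall the algorithm and the one property of implicit updates that we need. Algorithm~\ref{algo:ada} is AdaImplicit with its parameter set to $\beta=D$, as in \citep[Theorem~6.2]{CO20}.

\begin{algorithm}[h]
\caption{AdaImplicit \citep{CO20}}
\label{algo:ada}
\begin{algorithmic}[1]
\REQUIRE $V$, $\psi$, $D$ as in Section~\ref{sec:def}, $\bx_1\in V$, $\lambda_1=0$
\FOR{$t=1,\dots,T$}
\STATE Play $\bx_t$ and observe $\ell_t$
\STATE Choose $\bx_{t+1}\in\argmin_{\bx\in V}F_t(\bx)$, where $F_t(\bx)\triangleq\ell_t(\bx)+\lambda_tB_\psi(\bx,\bx_t)$
\STATE $\delta_t=\ell_t(\bx_t)-\ell_t(\bx_{t+1})-\lambda_tB_\psi(\bx_{t+1},\bx_t)$
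\STATE $\lambda_{t+1}=\lambda_t+\delta_t/D^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A minimizer exists by compactness, and ties may be broken arbitrarily. Since $\delta_t=F_t(\bx_t)-F_t(\bx_{t+1})\ge0$, we have $\lambda_t\ge0$ for all $t$. The next statement is the classical three-point inequality \citep{CT93}. We include a proof, which also covers $\lambda_t=0$.

\begin{prop}\label{prop:three}
For every $\bu\in V$, we have $F_t(\bx_{t+1})\le F_t(\bu)-\lambda_tB_\psi(\bu,\bx_{t+1})$.
\end{prop}
\begin{proof}
Let $H(\bx)=F_t(\bx)-\lambda_tB_\psi(\bx,\bx_{t+1})$. The terms $\psi(\bx)$ cancel, so $H$ is $\ell_t$ plus an affine function, and hence convex. For $s\in(0,1]$, let $\bz=\bx_{t+1}+s(\bu-\bx_{t+1})\in V$. Differentiability of $\psi$ gives $B_\psi(\bz,\bx_{t+1})=o(s)$, so
\[
0\le F_t(\bz)-F_t(\bx_{t+1})=H(\bz)-H(\bx_{t+1})+o(s)\le s\bigl(H(\bu)-H(\bx_{t+1})\bigr)+o(s)~.
\]
Dividing by $s$ and letting $s\to0$ gives $H(\bx_{t+1})\le H(\bu)$, which is the claim.
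\end{proof}

\section{Two Regret Bounds for AdaImplicit}
\label{sec:main}

We can now prove \eqref{eq:original}, with the improved constant.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:def}, for every $T\ge1$, every $\bu\in V$, and every choice of $\bg_t\in\partial\ell_t(\bx_t)$, Algorithm~\ref{algo:ada} satisfies
\begin{equation}\label{eq:main}
R_T(\bu)\le\min\left\{2\bigl(\ell_1(\bx_1)-\ell_T(\bx_{T+1})+V_T\bigr),\ 2D\sqrt{2\sum_{t=1}^T\|\bg_t\|_\star^2}\right\}~.
\end{equation}
\end{theorem}
\begin{proof}
Substitute $F_t(\bx_{t+1})=\ell_t(\bx_t)-\delta_t$ in Proposition~\ref{prop:three}, and add the inequality $(\lambda_{t+1}-\lambda_t)B_\psi(\bu,\bx_{t+1})\le\delta_t$, which holds by \eqref{eq:sandwich}. We get
\[
\ell_t(\bx_t)-\ell_t(\bu)\le2\delta_t+\lambda_tB_\psi(\bu,\bx_t)-\lambda_{t+1}B_\psi(\bu,\bx_{t+1})~.
\]
Since $\lambda_1=0$, summing over $t$ gives $R_T(\bu)\le2\sum_{t=1}^T\delta_t=2D^2\lambda_{T+1}$.

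The first bound follows from $\delta_t\le\ell_t(\bx_t)-\ell_t(\bx_{t+1})$, because
\[
\sum_{t=1}^T\delta_t\le\ell_1(\bx_1)-\ell_T(\bx_{T+1})+\sum_{t=2}^T\bigl(\ell_t(\bx_t)-\ell_{t-1}(\bx_t)\bigr)\le\ell_1(\bx_1)-\ell_T(\bx_{T+1})+V_T~.
\]

For the second bound, let $\theta_t=B_\psi(\bx_{t+1},\bx_t)/D^2$. By \eqref{eq:sandwich}, we have $\theta_t\in[0,1]$ and $\|\bx_t-\bx_{t+1}\|\le D\sqrt{2\theta_t}$. The update rule, the subgradient inequality together with $1-\theta_t\le\sqrt{1-\theta_t}$, and Cauchy--Schwarz give, in this order,
\begin{equation}\label{eq:key}
\begin{aligned}
\lambda_{t+1}
&=(1-\theta_t)\lambda_t+\frac{\ell_t(\bx_t)-\ell_t(\bx_{t+1})}{D^2}\\
&\le\sqrt{1-\theta_t}\;\lambda_t+\sqrt{\theta_t}\;\frac{\sqrt2\,\|\bg_t\|_\star}{D}
\le\sqrt{\lambda_t^2+\frac{2\|\bg_t\|_\star^2}{D^2}}~.
\end{aligned}
\end{equation}
Hence, $D^2\lambda_{T+1}^2\le2\sum_{t=1}^T\|\bg_t\|_\star^2$, and the second bound follows.
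\end{proof}

\textbf{Comparison with the Recurrence.}
The proof in \citep{CO20} eliminates the length of the step from $\delta_t$ twice. Using the diameter gives $\delta_t\le\sqrt2D\|\bg_t\|_\star$. Maximizing a quadratic gives $\delta_t\le\|\bg_t\|_\star^2/(2\lambda_t)$ \citep[Theorem~5.3]{CO20}, which is vacuous at $\lambda_t=0$. Neither estimate suffices alone, so they are combined into \eqref{eq:recurrence} and passed to \citep[Lemma~6.1]{CO20}. In \eqref{eq:key}, the length of the step only determines the direction of the unit vector $(\sqrt{1-\theta_t},\sqrt{\theta_t})$. Thus, there is no minimum to resolve and no division by $\lambda_t$.

The recurrence also loses information. For $D=1$ and $\|\bg_t\|_\star=2\sqrt2\lambda_t>0$, both estimates equal $4\lambda_t$. They therefore allow $\lambda_{t+1}=5\lambda_t$, that is, $\lambda_{t+1}^2-\lambda_t^2=3\|\bg_t\|_\star^2$, on every round after the first. So, a more careful solution of \eqref{eq:recurrence} could not improve the $3$ in the bound on $\lambda_{T+1}$.

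\textbf{Lower Bound.}
In contrast, the constants in \eqref{eq:main} are the best possible for this algorithm under the stated assumptions. The proof is in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:lower}
For every $\kappa\in(0,1)$, there exist $V\subset\R^2$ and $\psi$ as in Section~\ref{sec:def} with the Euclidean norm, points $\bx_1,\bu\in V$, a horizon $T$, and linear losses for which the regret $R_T(\bu)$ of Algorithm~\ref{algo:ada} is positive and exceeds $\kappa$ times each of the two terms in \eqref{eq:main}.
\end{theorem}

This result concerns the constants of AdaImplicit, and the regularizer in it depends on $\kappa$. It complements \citep[Theorem~6.3]{CO20}, which shows that any deterministic algorithm can be forced to have regret at least $V_T$.

\section{Conclusions}

We proved the AdaImplicit guarantee from the three-point inequality, summation over the rounds, and one application of Cauchy--Schwarz. Keeping the length of the step in the update of $\lambda_t$ both shortens the argument and gives the optimal constants for general regularizers. It would be interesting to find the best constants for a fixed regularizer, such as the squared Euclidean norm.

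\appendix
\section{Proof of the Lower Bound}
\label{sec:proofs}

The first loss makes the algorithm cross a thin triangle. Many small losses then lead it along the short side, which has almost maximal Bregman divergence. Each phase costs about $1$ in regret, but asymptotically only the first contributes to the right-hand side of \eqref{eq:main}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Domain and Regularizer.}
Fix $\varepsilon\in(0,1/2)$, and let $V$ be the triangle with vertices $\bzero$, $\bx_1=(1,0)$, and $\bu=(0,\varepsilon)$. Define
\[
L(\bx)=\varepsilon x^{(1)}+\frac{x^{(2)}}{2\varepsilon},\qquad
\phi(s)=\frac{\max(\varepsilon^2-s,0)^2}{2\varepsilon^2},\qquad
\psi(\bx)=\tfrac12\|\bx\|^2+\phi(L(\bx))~.
\]
Then $\psi$ is $1$-strongly convex and has a Lipschitz gradient. We have $L\ge0$ on $V$, while $0\le\phi\le\varepsilon^2/2$ and $-1\le\phi'\le0$ on $[0,\infty)$. Hence, for $\bx,\by\in V$,
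\[
B_\psi(\bx,\by)\le\tfrac12\|\bx-\by\|^2+\tfrac12\varepsilon^2+|\phi'(L(\by))|\,L(\bx)~.
\]
If $L(\by)\ge\varepsilon^2$, the last term vanishes and the right-hand side is at most $\frac12+\varepsilon^2$. Otherwise, both coordinates of $\by$ are at most $\varepsilon$. Since $\langle\bx,\by\rangle\ge0$, the right-hand side is then at most $\frac12\|\bx\|^2+L(\bx)+\frac32\varepsilon^2$. This convex function of $\bx$ is at most $\frac12+2\varepsilon$ at the three vertices, and so on all of $V$. A direct computation also gives $B_\psi(\bu,\bzero)=\frac12$. Therefore, $1\le2D^2\le1+4\varepsilon$.

\textbf{Losses.}
Let $n\ge1$, $T=n+1$, and $\ell_t(\bx)=\langle\bg_t,\bx\rangle$. Choose $\bg_1=(1,\varepsilon)$. The unique minimizer of $\ell_1$ on $V$ is $\bx_2=\bzero$, so $\lambda_2=1/D^2$. Let $\by_t=\frac{t-2}{n}\bu$ for $2\le t\le T+1$, and for $2\le t\le T$ set
\[
\bv_t=\nabla\psi(\by_t)-\nabla\psi(\by_{t+1}),\qquad\bg_t=\lambda_t\bv_t~.
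\]
This is well defined because $\lambda_t$ depends only on earlier losses. If $\bx_t=\by_t$, the strictly convex function $F_t$ has zero gradient at $\by_{t+1}$. By induction, $\bx_t=\by_t$ for $2\le t\le T+1$.

\textbf{Regret.}
The first round contributes $1-\varepsilon^2$. Round $t\ge2$ contributes $\lambda_tc_t$, where
\[
c_t=\langle\bv_t,\by_t-\bu\rangle=B_\psi(\bu,\by_t)-B_\psi(\bu,\by_{t+1})+B_\psi(\by_t,\by_{t+1})~.
\]
We have $c_t\ge0$, because $\nabla\psi$ is monotone and $\by_t-\bu$ is a positive multiple of $\by_t-\by_{t+1}$. Using $\lambda_t\ge\lambda_2$ and $\by_{T+1}=\bu$, we obtain
\begin{equation}\label{eq:lower}
R_T(\bu)\ge1-\varepsilon^2+\lambda_2B_\psi(\bu,\bzero)\ge1-\varepsilon^2+\frac1{1+4\varepsilon}~.
\end{equation}

\textbf{The Two Bounds.}
Below, the constants in $\mathcal O(\cdot)$ depend only on $\varepsilon$. For $t\ge2$, we have $\|\bv_t\|=\mathcal O(1/n)$ and $\delta_t\le\langle\bg_t,\by_t-\by_{t+1}\rangle=\lambda_t\,\mathcal O(1/n^2)$. Hence, $\lambda_t\le\lambda_2(1+\mathcal O(1/n^2))^n=\mathcal O(1)$ and $\|\bg_t\|=\mathcal O(1/n)$. The second term in \eqref{eq:main} is thus at most
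\[
2\sqrt{(1+4\varepsilon)\bigl(1+\varepsilon^2+\mathcal O(1/n)\bigr)}~.
\]
On the segment from $\bzero$ to $\bu$, the map $\nabla\psi$ is piecewise affine with one breakpoint, so $\bv_t\ne\bv_{t-1}$ for at most two indices $t\ge3$. Since $\lambda_t$ is non-decreasing and bounded,
\[
\sum_{t=3}^T\|\bg_t-\bg_{t-1}\|\le\sum_{t=3}^T\bigl((\lambda_t-\lambda_{t-1})\|\bv_t\|+\lambda_{t-1}\|\bv_t-\bv_{t-1}\|\bigr)=\mathcal O(1/n)~.
\]
Moreover, $V$ lies in the unit ball and $\ell_1\ge0$ on $V$, so $V_T\le\|\bg_2\|+\sum_{t=3}^T\|\bg_t-\bg_{t-1}\|=\mathcal O(1/n)$. As $\ell_1(\bx_1)=1$ and $|\ell_T(\bx_{T+1})|=\mathcal O(1/n)$, the first term in \eqref{eq:main} is at most $2+\mathcal O(1/n)$.

Let $n\to\infty$ and then $\varepsilon\to0$. The upper estimates on both terms and the lower estimate \eqref{eq:lower} all tend to $2$, which proves the claim.
\end{proof}

\end{document}
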